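# A SHORT CONVERGENCE PROOF FOR AN INERTIAL SPLITTING METHOD FOR MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dung, Hoa, Hue and Thao introduced an inertial splitting method for the sum of a maximally monotone operator and a monotone $L$-Lipschitz operator on a real Hilbert space. They proved that it converges weakly when the sum has a zero, the inertial parameter satisfies $0\le\alpha<1/3$, and the stepsize satisfies $0<\gamma<(1-3\alpha)/(3L)$. We give a short proof of this theorem under the same hypotheses. The proof sums one identity and applies the triangle inequality twice, without constructing a Lyapunov function. The stepsize condition appears as the requirement that the product of two constants be less than one.

**Keywords:** monotone inclusion, splitting method, inertial effect, weak convergence, small-gain argument.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. We study the problem

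$$\text{find } \overline x\in\mathcal H \text{ with } 0\in(A+B)\overline x, \tag{1.1}$$

which is assumed to have a solution. These hypotheses are in force throughout.

Tseng's method [1] solves (1.1) with two evaluations of $B$ per step. The forward-reflected-backward method (FRB) of Malitsky and Tam [2],

$$x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}), \tag{1.2}$$

needs only one. Dung, Hoa, Hue and Thao [3] added an inertial term $\alpha(x_k-x_{k-1})$ and a third value of $B$ to (1.2). Their main result [3, Theorem 3.2] gives weak convergence for $0\le\alpha<1/3$ and $0<\gamma<(1-3\alpha)/(3L)$.

The proof in [3] follows the pattern of [2]. It builds a five-term Lyapunov function, some of whose terms can be negative. Three applications of Young's inequality show that this function decreases, and a separate estimate shows that it controls the iterates. Soe, Vetrivel and Yao [4] treat a related method with three values of $B$ in the same way.

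The closest earlier argument to ours is that of Morin, Banert and Giselsson [5]. They measure the distance from a solution to a *corrected* iterate, which makes their Lyapunov function nonnegative. Their correction involves only the last two iterates, so their theorem does not apply directly to the method of [3]. We borrow from [5, Lemma 3.1 and Corollary 4.1] the use of a corrected iterate, the identity (3.5) below, and the rescaling by $1-\alpha$. The same identity underlies the hybrid proximal extragradient method of Solodov and Svaiter [6].

We depart from [5] immediately after this identity. There, a Young inequality with a tuned parameter and an additional weighted term are used to obtain a decrease at every step. We show that no such decrease is needed. Let $D_n$ and $E_n$ be the $\ell^2$ norms of the steps and of the corrections up to time $n$. Lipschitz continuity and monotonicity give, respectively,

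$$E_n\le qD_n\qquad\text{and}\qquad D_n\le C+2E_n,$$

and the stepsize condition of [3] says exactly that $2q<1$. The inertial and delayed terms need no separate treatment, since they only contribute to $q$.

Closing a loop of two norm bounds is the small-gain principle of Zames [7]. Anagnostides and Panageas [8] applied it, in the frequency domain, to optimistic methods for strongly monotone cocoercive operators. Summing first and absorbing the error terms afterwards is also familiar from optimistic online learning [9]. The last two steps of our proof are forms of classical arguments of Minty [10] and Opial [11], and we write them out in full.

## 2. Preliminaries

We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and $\rightharpoonup$ for weak convergence. The product space $\mathcal H^n$ carries the norm $(\sum_{i=1}^n\|u_i\|^2)^{1/2}$. A *weak cluster point* of a sequence is the weak limit of a subsequence. For $M\colon\mathcal H\to2^{\mathcal H}$, put $\operatorname{zer}M=\{x\mid 0\in Mx\}$.

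**Definition 2.1.** *An operator $M\colon\mathcal H\to2^{\mathcal H}$ is monotone if $\langle u-v\mid x-y\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is maximally monotone if, in addition, it has no proper monotone extension.*

**Definition 2.2.** *The resolvent of $M$ is $J_M=(\mathrm{Id}+M)^{-1}$. Thus $y\in J_Mw$ if and only if $w-y\in My$.*

The operator $A+B$ is monotone, being a sum of monotone operators. Apart from Banach's fixed point theorem, we use two textbook facts [12, Chapters 2 and 23].

1. For $\gamma>0$, the resolvent $J_{\gamma A}$ is single-valued, everywhere defined and $1$-Lipschitz.
2. A bounded sequence in $\mathcal H$ has a weak cluster point. If it has only one, it converges weakly to that point.

## 3. The method and its convergence

The method of [3] is the following.

**Algorithm 3.1.** *Fix $\gamma>0$, $\alpha\in[0,1)$ and $x_{-1},x_0,x_1\in\mathcal H$. For $k\ge1$, set*

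$$x_{k+1}=J_{\gamma A}\Big[x_k+\alpha(x_k-x_{k-1})-\gamma\Big(\frac52Bx_k-2Bx_{k-1}+\frac12Bx_{k-2}\Big)\Big]. \tag{3.1}$$

For $k\ge0$, let $d_k=x_k-x_{k-1}$ and $b_k=Bx_k-Bx_{k-1}$. For $k\ge1$, define the correction $e_k$ and the corrected iterate $z_k$ by

$$e_k=\frac{\alpha d_k-\gamma b_k+\frac\gamma2b_{k-1}}{1-\alpha},\qquad z_k=x_k+e_k. \tag{3.2}$$

For $n\ge1$, put

$$D_n=\Big(\sum_{k=0}^n\|d_k\|^2\Big)^{1/2},\qquad E_n=\Big(\sum_{k=1}^n\|e_k\|^2\Big)^{1/2}.$$

The correction is chosen so that (3.1) resembles a proximal point step for $A+B$.

**Lemma 3.1.** *For every $k\ge1$,*

$$(1-\alpha)(z_k-z_{k+1})\in\gamma(A+B)x_{k+1}. \tag{3.3}$$

*For every $p\in\operatorname{zer}(A+B)$, the numbers $m_k(p)=2\langle z_k-z_{k+1}\mid x_{k+1}-p\rangle$ are nonnegative, and for every $n\ge1$,*

$$\|z_n-p\|^2+\sum_{k=1}^{n-1}m_k(p)+\sum_{k=1}^{n-1}\|d_{k+1}-e_k\|^2\le\|z_1-p\|^2+E_n^2. \tag{3.4}$$

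*Proof.* Let $w_k$ be the argument of the resolvent in (3.1), so that $w_k-x_{k+1}\in\gamma Ax_{k+1}$. By (3.2),

$$(1-\alpha)z_k=x_k-\alpha x_{k-1}-\gamma\Big(Bx_k-\frac32Bx_{k-1}+\frac12Bx_{k-2}\Big).$$

Subtracting the same formula at $k+1$ gives $(1-\alpha)(z_k-z_{k+1})=w_k-x_{k+1}+\gamma Bx_{k+1}$. This proves (3.3), and the monotonicity of $A+B$ then gives $m_k(p)\ge0$.

Expanding the squares shows that

$$m_k(p)=\|z_k-p\|^2-\|z_{k+1}-p\|^2+\|z_{k+1}-x_{k+1}\|^2-\|x_{k+1}-z_k\|^2. \tag{3.5}$$

Here $z_{k+1}-x_{k+1}=e_{k+1}$ and $x_{k+1}-z_k=d_{k+1}-e_k$. Summing over $k=1,\dots,n-1$ yields (3.4). □

We can now prove the main theorem of [3].

**Theorem 3.2.** *Suppose that $0\le\alpha<\frac13$ and*

$$0<\gamma<\frac{1-3\alpha}{3L}. \tag{3.6}$$

*Then, for any starting points, the sequence $(x_k)$ of Algorithm 3.1 converges weakly to a point of $\operatorname{zer}(A+B)$.*

*Proof.* **Step 1: the steps are square summable.** Since $\|b_k\|\le L\|d_k\|$, formula (3.2) and the triangle inequality in $\mathcal H^n$ give

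$$E_n\le qD_n,\qquad\text{where } q=\frac{\alpha+\frac32\gamma L}{1-\alpha}. \tag{3.7}$$

Condition (3.6) says that $2q<1$.

Let $p\in\operatorname{zer}(A+B)$, and write $d_{k+1}=(d_{k+1}-e_k)+e_k$ for $k\ge1$. The triangle inequality, followed by (3.4), gives

$$D_n\le D_1+\Big(\sum_{k=1}^{n-1}\|d_{k+1}-e_k\|^2\Big)^{1/2}+E_n\le D_1+\|z_1-p\|+2E_n. \tag{3.8}$$

Hence $(1-2q)D_n\le D_1+\|z_1-p\|$, so $(D_n)$ and $(E_n)$ are bounded. In particular, $d_k\to0$ and $e_k\to0$, and therefore $z_k-z_{k+1}\to0$.

The right-hand side of (3.4) is now bounded. Thus $(z_k)$ is bounded, so is $(x_k)$, and

$$\sum_{k=1}^\infty m_k(p)<\infty\qquad\text{for every }p\in\operatorname{zer}(A+B). \tag{3.9}$$

**Step 2: every weak cluster point $\overline x$ of $(x_k)$ is a solution.** Since $\gamma L<1$, the map $y\mapsto J_{\gamma A}(\overline x-\gamma By)$ is a contraction. Its fixed point $y$ satisfies $\overline x-y\in\gamma(A+B)y$. By (3.3) and monotonicity,

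$$\big\langle(1-\alpha)(z_k-z_{k+1})-(\overline x-y)\mid x_{k+1}-y\big\rangle\ge0.$$

Along a subsequence with $x_{k+1}\rightharpoonup\overline x$, the left-hand side tends to $-\|\overline x-y\|^2$. Hence $y=\overline x$, and so $0\in(A+B)\overline x$.

**Step 3: there is only one weak cluster point.** Let $p$ and $p'$ be weak cluster points of $(x_k)$. Both are solutions, so by (3.9) the sums

$$\sum_{k=1}^{n-1}\big(m_k(p)-m_k(p')\big)=2\langle z_1-z_n\mid p'-p\rangle$$

converge as $n\to\infty$. Since $z_n-x_n\to0$, the sequence $\langle x_n\mid p'-p\rangle$ also converges. Its limit equals both $\langle p\mid p'-p\rangle$ and $\langle p'\mid p'-p\rangle$, so $p=p'$. The bounded sequence $(x_k)$ therefore converges weakly to a solution. □

The size of the parameters entered the proof only through the inequalities $\alpha<1$ and $\gamma L<1$, and through a bound $E_n\le qD_n$ with $q<\frac12$. The following examples, which are not needed for Theorem 3.2, come from recomputing $q$.

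**Example 1 (larger stepsizes).** For $\alpha\ge0$, the monotonicity of $B$ gives

$$\|\alpha d_k-\gamma b_k\|^2\le(\alpha^2+\gamma^2L^2)\|d_k\|^2.$$

So (3.7) holds with $q=\big(\sqrt{\alpha^2+\gamma^2L^2}+\frac12\gamma L\big)/(1-\alpha)$. Algorithm 3.1 therefore converges weakly to a solution whenever

$$2\sqrt{\alpha^2+\gamma^2L^2}+\gamma L<1-\alpha.$$

For $0<\alpha<\frac13$, this range is strictly larger than (3.6). At $\alpha=\frac14$ it admits $\gamma L=0.15$, whereas (3.6) requires $\gamma L<\frac1{12}$.

**Example 2 (other coefficients).** Let $\delta\in\mathbb R$, $\gamma>0$ and $\alpha<1$, where $\alpha$ may be negative. Consider

$$x_{k+1}=J_{\gamma A}\big[x_k+\alpha d_k-\gamma\big((2+\delta)Bx_k-(1+2\delta)Bx_{k-1}+\delta Bx_{k-2}\big)\big].$$

Replace $\frac\gamma2b_{k-1}$ by $\delta\gamma b_{k-1}$ in (3.2). The same subtraction proves (3.3), and (3.7) holds with $q=\big(|\alpha|+(1+|\delta|)\gamma L\big)/(1-\alpha)$. The iterates thus converge weakly to a solution if

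$$2(1+|\delta|)\gamma L<1-\alpha-2|\alpha|.$$

For $\delta=0$, this is the constant-stepsize range for inertial FRB in [5, Corollary 5.1]. For $\alpha\le0$, it is the known range for the generalized FRB method recalled in [4, Section 1], whose parameter is our $-\alpha$.

## 4. Conclusions

We have reproved the convergence theorem of [3] under its original hypotheses. The two bounds (3.7) and (3.8) replace the construction of a Lyapunov function, its descent estimate and its lower bound. The proof uses neither Young's inequality nor the theorem on maximal monotonicity of a sum.
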